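\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathbb F}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\prop}{\mathsf{prop}}
\newcommand{\dn}{\mathord{\downarrow}}

\title{The Reach of Majority Votes:\\ VC Classes, Spheres and Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

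\begin{document}
\maketitle

\begin{abstract}
Majorities of empirical risk minimizers learn every class of finite Graph dimension at the optimal rate. The other standard explanation for learnability is geometric: a problem is learnable because it embeds in a convex or extremal problem of finite dimension, or because it has a large margin. We show that neither explanation subsumes the other.

First, we construct a class of VC dimension $2$ whose realizable distributions contain antipodal spheres of every dimension. Finite VC dimension therefore does not imply finite spherical dimension, which answers a question of Chornomaz, Moran and Waknine. The class has no convex surrogate of finite dimension, and it lies in no maximum or extremal class of finite VC dimension. The latter shows that the embeddings proposed by Floyd and Warmuth need not exist at any cost in dimension; the previous lower bound on this cost was exponential.

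Second, for every fixed margin $\gamma<1$, no class of bounded VC dimension predicts noticeably better than chance on all problems that are linearly separable with margin $\gamma$. This answers the question of Alon, Hanneke, Holzman and Moran on disambiguating large-margin halfspaces. The same argument gives a multiclass problem of DS dimension $1$ that cannot be learned by aggregating boundedly many hypotheses from \emph{any} class of finite Graph dimension.
\end{abstract}

\section{Introduction}

A central aim of learning theory is to find a few simple principles that account for all learnable classification problems. Majority voting is one of the best candidates. In binary classification, a vote of empirical risk minimizers (ERMs) trained on sub-samples has optimal sample complexity \citep{han16,lar23}, and three voters are enough \citep{ahlz24,rz26}. \citet{ahv25} extended optimal voting to multiclass problems. For every class of Graph dimension $d_G$, they showed that a majority of ERMs needs only $O((d_G+\ln(1/\delta))/\eps)$ examples.

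They also found a learnable class that no bounded aggregation of its own hypotheses can learn. That example is fragile, however. Each of its hypotheses takes at most three values, so it can be learned by piecing together three constant functions. It is natural to let the learner choose an \emph{auxiliary} class of finite Graph dimension and aggregate over that. The main test for such a learner is classification with a large margin, which is learnable in every dimension with a fixed number of examples. Even with two labels, it has been open whether this can be explained by a class of bounded VC dimension \citep{ahhm21}.

One can also ask the converse. The most familiar learners are geometric. They minimize a convex surrogate, or they work in a class whose version spaces are contractible, such as a maximum or extremal class. Extremal classes need no voting at all: they have proper compression schemes of size equal to their VC dimension \citep{mw16}. \citet{fw95} proposed embedding every class in a maximum class of comparable dimension. \citet{cchmy24} showed that this can require an exponential increase in dimension, but not that it can fail outright.

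\citet{cmw25a} traced these questions to one topological parameter, the \emph{spherical dimension}, and asked whether it is finite whenever the VC dimension is. Together, the problems amount to the following:
\begin{quote}
\emph{Is every problem that majorities of ERMs can learn a geometric problem of finite dimension in disguise? Can such majorities, over a suitable class, learn every problem with a large margin?}
\end{quote}

\subsection{Results}

The answer to both questions is no.
\begin{itemize}
\item \textbf{VC dimension $2$ and infinite spherical dimension.} Theorem~\ref{thm:sphere} gives such a class on a countable domain. The value $2$ is best possible, since classes of VC dimension $1$ have spherical dimension at most $1$ \citep{cmw25a}.

\item \textbf{No geometric representation.} This class is learned by a majority of ERMs from $O(\ln(1/\delta)/\eps)$ examples. Yet it lies in no maximum or extremal class of finite VC dimension, and it has no convex surrogate of finite dimension (Corollary~\ref{cor:geometry}).

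\item \textbf{Large margins are beyond every VC class.} For every $\gamma<1$ and every $d$, in high enough dimension, each class of VC dimension $d$ is useless on some distribution that is separable with margin $\gamma$ (Theorem~\ref{thm:margin} and Corollary~\ref{cor:halfspaces}). The order of the quantifiers matters. If the margin may approach $1$ as the dimension grows, then VC dimension $2$ suffices (Corollary~\ref{cor:caps}).

\item \textbf{Lower bound on aggregation over auxiliary classes.} There is a large-margin multiclass problem of DS dimension $1$ whose learners have infinite properness number with respect to every class of finite Graph dimension (Corollary~\ref{cor:multiclass}).
\end{itemize}

\subsection{Techniques}

The hypotheses in Theorem~\ref{thm:sphere} are the principal down-sets of a partially ordered set. Such a class has VC dimension at most $2$ if the poset contains no crown on six elements. We build the poset by iterating one operation, which replaces a poset $P$ by a family of subcubes of $\{0,1\}^P$. This is a version for posets of the construction $2^{\mathcal K}$ of \citet{dan84} for incidence complexes.

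We prove that the operation has two properties. It creates no crowns. It also fills every cycle of $P$ without using the obvious cone point, because an alternating sum of the translates of the cycle vanishes. The second property lets us fill a cycle of negative examples while staying clear of a given chain of positive examples. In the limit we obtain a contractible complex of realizable samples that is invariant under flipping all labels, and such a complex contains antipodal spheres of all dimensions.

The lower bound for margins uses no topology. We restrict to sparse vectors and apply Ramsey's theorem, so that predictions depend only on how the supports of the target and the instance interleave. The margin makes the correct prediction insensitive to any few blocks of coordinates. A minimal set of blocks that changes the prediction must then be large, and it yields a large shattered set.

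\subsection{Related Work}

\paragraph{Binary classification.}
Embeddings into maximum classes were studied by \citet{fw95} and \citet{bl98} as a route to the sample compression conjecture. The exponential lower bound of \citet{cchmy24} comes from the dual VC dimension. That dimension is below $2^{d+1}$ for a class of VC dimension $d$, so the method cannot give more. \citet{cmw25b} used the Borsuk--Ulam theorem to bound the dimension of convex surrogates. The pass from weak approximation to a short majority vote in Section~\ref{sec:margin} follows \citet{my16}. The compression conjecture itself remains open, and a near-quadratic bound is due to \citet{cai26}.

For large-margin halfspaces, \citet{bhhlt25} proved that disambiguations have unbounded \emph{Littlestone} dimension. Corollary~\ref{cor:halfspaces} gives the same conclusion for the VC dimension, with a much slower rate of growth. Using Ramsey's theorem to make a sign matrix depend only on order types is a known device in communication complexity; see, e.g., \citet{fhhh24}.

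\paragraph{Multiclass classification.}
\citet{ds14} showed that learnable classes need not be properly learnable, and introduced the DS dimension. This dimension characterizes learnability \citep{bcdmy22} and determines the optimal realizable sample complexity \citep{pab26}. \citet{bcdmy22} separated it from the Natarajan dimension using the complexes of \citet{js03}, which have high dimension but look like trees locally. Those complexes suggested our first construction, although the proof does not use them.

\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\Sp^n$ for the unit sphere in $\R^{n+1}$. Binary labels are $\pm1$. For sets of integers, $A<B$ means that every element of $A$ is smaller than every element of $B$. In a poset $P$ we put $\dn y=\{w\in P:w\le y\}$. The \textbf{order complex} $K(P)$ is the simplicial complex of finite chains of $P$. We identify a complex with its geometric realization, whose points are probability distributions supported on simplices.

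A complex is \textbf{acyclic} if it is nonempty and its reduced integral homology vanishes. We use the following standard facts \citep{hat02,mat03}.
\begin{itemize}
\item A compact subset of a complex lies in a finite subcomplex. A complex is contractible if each of its finite subcomplexes lies in a contractible subcomplex.
\item The suspension of an acyclic complex is simply connected and acyclic, hence contractible.
\item Collapsing a contractible subcomplex to a point preserves the homotopy type.
\item A finite complex of dimension $d$ embeds in $\R^{2d+1}$.
\item (Borsuk--Ulam.) Every continuous $f\colon\Sp^k\to\R^k$ satisfies $f(u)=f(-u)$ for some $u$.
\end{itemize}

\subsection{Learning Theory}

Let $\cH\subseteq\cY^{\cX}$ be a nonempty class. A finite set of examples is \textbf{realizable} if some $h\in\cH$ is consistent with it. A finitely supported distribution $\cD$ is realizable if its support is. The \textbf{accuracy} of $f$ is $\Pr_{(x,y)\sim\cD}[f(x)=y]$, and its \textbf{error} is one minus its accuracy.

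The \textbf{Graph dimension} of $\cH$ is the VC dimension of the family of graphs $\{(x,y):h(x)=y\}$, $h\in\cH$. For binary classes it equals $\VC(\cH)$. Points $x_1,\dots,x_d$ are \textbf{DS shattered} if there is a finite nonempty $F\subseteq\cH$ such that, for each $h\in F$ and $i\in[d]$, some $g\in F$ differs from $h$ at $x_i$ and agrees with $h$ at the other $x_j$. The \textbf{DS dimension} is the largest such $d$.

For a distribution $\cD$ on $\cX\times\{\pm1\}$, let $-\cD$ be the result of flipping every label.

\begin{definition}[\citealp{cmw25a}]
An \textbf{$n$-sphere} in a binary class $\cH$ is a map $u\mapsto\cD_u$ from $\Sp^n$ to realizable distributions that is continuous in total variation and satisfies $\cD_{-u}=-\cD_u$. The \textbf{spherical dimension} $\sd(\cH)$ is the supremum of the $n$ for which $\cH$ has an $n$-sphere.
\end{definition}

We call a sphere \textbf{finite} if all the $\cD_u$ are supported on $\cX_0\times\{\pm1\}$ for a single finite set $\cX_0$.

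A binary class on a finite domain is \textbf{extremal} if its cardinality equals the number of sets it shatters. A class on an infinite domain is extremal if all its finite restrictions are. Maximum classes, which meet the Sauer--Shelah bound with equality, are extremal.

\begin{definition}
A \textbf{convex surrogate of dimension $k$} for a binary class $\cH$ consists of a nonempty convex set $\Theta\subseteq\R^k$, a convex function $\ell_{x,y}\colon\Theta\to[0,\infty)$ for each example, an arbitrary classifier $f_\theta$ for each $\theta\in\Theta$, and a number $\alpha>0$. Writing $L_\cD=\mathbb E_{(x,y)\sim\cD}\,\ell_{x,y}$, we require for every finitely supported realizable $\cD$ that
\[
L_\cD(\theta)<\inf L_\cD+\alpha\quad\Longrightarrow\quad f_\theta\text{ has error less than }1/2\text{ under }\cD.
\]
\end{definition}

\begin{definition}[\citealp{ahv25}]
The \textbf{properness number} $\prop_\cG(f)$ of a classifier $f$ with respect to a class $\cG$ is the least $p$ for which some $g_1,\dots,g_p\in\cG$ satisfy $f(x)\in\{g_1(x),\dots,g_p(x)\}$ for all $x$. It is $\infty$ if there is no such $p$. The properness number of a learner is the supremum over its outputs on realizable samples.
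\end{definition}

\section{Learning Without Geometry}

We first construct the class and find its spheres. We then derive the consequences for learning.

\subsection{Spheres in a Class of VC Dimension Two}

\begin{theorem}\label{thm:sphere}
There is a binary class $\cH^\star$ on a countable domain that has $\VC(\cH^\star)\le2$ and has a finite $n$-sphere for every $n$. In particular, $\sd(\cH^\star)=\infty$.
\end{theorem}

A \textbf{crown} in a poset consists of elements $a_1,a_2,a_3,b_1,b_2,b_3$ such that $a_i\le b_j$ if and only if $i\ne j$.

Let $P$ be a finite poset. For $Z\subseteq P$, let $e_Z\in\F_2^P$ be the indicator vector of $Z$. Introduce a new symbol $\bot$ with $\dn\bot=\emptyset$, and for $y\in P\cup\{\bot\}$ define the subspace
\[
V_y=\{e_Z:Z\subseteq\dn y\}.
\]
The \textbf{extension} of $P$ is the set of all cosets of these subspaces,
\[
P^+=\{z+V_y: z\in\F_2^P,\ y\in P\cup\{\bot\}\},
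\]
ordered by inclusion. Explicitly,
\begin{equation}\label{eq:order}
z+V_x\subseteq z'+V_y\quad\Longleftrightarrow\quad \dn x\subseteq\dn y\ \text{ and }\ \mathrm{supp}(z-z')\subseteq\dn y .
\end{equation}
The map $y\mapsto V_y$ is an order embedding, and we use it to regard $P$ as a subposet of $P^+$. The cosets of $V_\bot$ are the singletons $\{z\}$. Note that $\{0\}$ lies below every element of $P$.

We need two lemmas, whose proofs follow that of the theorem.

\begin{lemma}\label{lem:crown}
If $P$ has no crown, then $P^+$ has no crown.
\end{lemma}

For $A\subseteq P$, let $I_P(A)$ be the subposet of elements of $P$ that are incomparable with every element of $A$.

\begin{lemma}\label{lem:fill}
Let $A\subseteq P$ and $r\ge0$. Every reduced integral $r$-cycle of $K(I_P(A))$ is a boundary in $K(I_{P^+}(A))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Let $P_0$ consist of two incomparable elements, let $P_{t+1}=P_t^+$, and let $\cX=\bigcup_tP_t$. This is a countable poset. For $y\in\cX$, let $h_y(x)=+1$ if $x\le y$ and $h_y(x)=-1$ otherwise. Let $\cH^\star$ consist of all the $h_y$ together with the constant function $-1$.

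\emph{The VC dimension.} Suppose that $a_1,a_2,a_3$ are shattered. For each $j$, some $h_{b_j}$ is negative at $a_j$ and positive at the other two points. These six elements form a crown in some $P_t$, which contradicts Lemma~\ref{lem:crown}. Hence $\VC(\cH^\star)\le2$.

\emph{Two properties of $\cX$.} First, $K(\cX)$ is contractible. Indeed, each $P_t$ has a lower bound in $P_{t+1}$, so each finite subcomplex lies in a cone.

Second, for every finite $A\subseteq\cX$, the complex $L_A=K(I_\cX(A))$ is acyclic. To see that it is nonempty, observe that no $P_t$ has a greatest element: by \eqref{eq:order}, if $z+V_y$ were greatest in $P^+$, then $y$ would be greatest in $P$. Choose $t$ with $A\subseteq P_t$. The all-ones vector $z$ of $\F_2^{P_t}$ lies in no $V_a$, so $\{z\}$ is incomparable with every $a\in A$. Next, any cycle of $L_A$ is supported in some $P_t\supseteq A$, and it is then a boundary by Lemma~\ref{lem:fill}.

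\emph{A contractible complex of samples.} Let $\Delta$ be the complex on $\cX\times\{\pm1\}$ whose simplices are the sets
\[
(A\times\{+1\})\cup(B\times\{-1\}),
\]
where $A$ and $B$ are finite, possibly empty, chains and every element of $A$ is incomparable with every element of $B$. Flipping all labels maps $\Delta$ to itself. Each simplex is realizable: by $h_{\max A}$ if $A\neq\emptyset$, and by the constant $-1$ otherwise. Thus every point of $\Delta$ is a realizable distribution.

Let $\Delta_r$ be the subcomplex of simplices with $|A|\le r$. We show by induction that $\Delta_r$ is contractible. This holds for $\Delta_0\cong K(\cX)$. For $r\ge1$, the complex $\Delta_r$ is obtained from $\Delta_{r-1}$ by attaching one piece for each chain $A$ of size $r$. That piece is the join $A*L_A$ of the positive simplex on $A$ with the negative copy of $L_A$. It meets $\Delta_{r-1}$ in $\partial A*L_A$, and distinct pieces meet only inside $\Delta_{r-1}$.

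Now $A*L_A$ is a cone over $\partial A*L_A$, and $\partial A$ is a sphere of dimension $r-2$ (empty if $r=1$). Writing $\Sigma$ for suspension, we obtain
\[
\Delta_r/\Delta_{r-1}\ \cong\ \bigvee_{|A|=r}\Sigma^rL_A .
\]
Each $L_A$ is acyclic, so each summand is contractible, and so is the wedge. Since $\Delta_{r-1}$ is contractible, $\Delta_r$ is homotopy equivalent to this quotient. This completes the induction. It follows that $\Delta=\bigcup_r\Delta_r$ is contractible.

\emph{The spheres.} We construct continuous maps $\Sp^n\to\Delta$ with $\cD_{-u}=-\cD_u$ by induction on $n$. For $n=0$, take a vertex and its flip. Given such a map on the equator $\Sp^{n-1}$, extend it to the upper hemisphere, which is possible because $\Delta$ is contractible. Then define it on the lower hemisphere by $\cD_{-u}=-\cD_u$. The two definitions agree on the equator. The image is compact, so it lies in a finite subcomplex, and we have a finite $n$-sphere.
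\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crown}]
Suppose that $a_1,a_2,a_3,b_1,b_2,b_3$ form a crown in $P^+$. Write $a_i=z_i+V_{x_i}$, and let $b_j$ be a coset of $V_{y_j}$. Let $Z_i\subseteq P$ be the set of coordinates at which $z_i$ differs from both of the other two vectors. Since coordinates are binary,
\[
\mathrm{supp}(z_i-z_l)=Z_i\cup Z_l\qquad(i\ne l).
\]
Put $W_i=\dn x_i\cup Z_i$. If $\{i,j,l\}=\{1,2,3\}$, then $b_j$ contains both $a_i$ and $a_l$. Hence \eqref{eq:order} gives
\begin{equation}\label{eq:W}
W_i\subseteq\dn y_j\qquad(i\ne j).
\end{equation}

Suppose that also $W_i\subseteq\dn y_i$ for some $i$, and pick $l\ne i$. We have $b_i=z_l+V_{y_i}$, and $Z_l\subseteq\dn y_i$ by \eqref{eq:W}. Therefore both $\dn x_i$ and $\mathrm{supp}(z_i-z_l)$ are contained in $\dn y_i$. This gives $a_i\subseteq b_i$, a contradiction.

So for each $i$ we can choose $w_i\in W_i\setminus\dn y_i$. By \eqref{eq:W}, each $\dn y_j$ is nonempty, so $y_j\ne\bot$. Moreover, $w_i\le y_j$ if and only if $i\ne j$. This is a crown in $P$.
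\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fill}]
Let $W=I_P(A)$, and let $c$ be a reduced $r$-cycle of $K(W)$. For $Z\subseteq P$, translation by $e_Z$ is an automorphism of $P^+$. Let $t_Z$ be the induced operator on the simplicial chain groups of $K(P^+)$, and write $t_w=t_{\{w\}}$. These operators commute with each other and with the boundary operator.

An $r$-simplex of $K(W)$ is a chain $V_{y_0}\subset\dots\subset V_{y_r}$ with all $y_i\in W$. The vector $e_{\{y_0\}}$ belongs to each of these subspaces, so $t_{y_0}$ fixes every vertex of the simplex. Hence $\prod_{w\in W}(1-t_w)$ annihilates every such simplex, and therefore annihilates $c$. Expanding the product gives
\begin{equation}\label{eq:translates}
c=-\sum_{\emptyset\ne Z\subseteq W}(-1)^{|Z|}\,t_Zc .
\end{equation}

Fix a nonempty $Z\subseteq W$. The cycle $t_Zc$ is supported on the elements $e_Z+V_y$ with $y\in W$. All of these lie strictly above $\{e_Z\}$, so $t_Zc$ is the boundary of its cone with apex $\{e_Z\}$.

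We check that this cone lies in $K(I_{P^+}(A))$. Let $a\in A$. For $y\in W$, the cosets $e_Z+V_y$ and $V_a$ are incomparable by \eqref{eq:order}, because $y$ and $a$ are. The singleton $\{e_Z\}$ does not contain $V_a$, which has at least two elements. Nor is it contained in $V_a$, because $Z$ is nonempty and none of its elements lies below $a$. Thus every term of \eqref{eq:translates} is a boundary in $K(I_{P^+}(A))$, and so is $c$.
\end{proof}

\subsection{Consequences}

Since $\cH^\star$ has Graph dimension at most $2$, a majority of ERMs learns it from $O(\ln(1/\delta)/\eps)$ examples, for $\delta\le1/2$ \citep{han16,ahv25}. We now show that this has no explanation by convexity or extremality in any finite dimension. That spheres obstruct such representations is known \citep{cchmy24,cmw25a,cmw25b}. We include the arguments for completeness.

\begin{corollary}\label{cor:geometry}
The class $\cH^\star$ has the following properties.
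\begin{enumerate}
\item[(a)] For every $d$ there is a finite $\cX_0\subseteq\cX$ such that $\cH^\star|_{\cX_0}$ is contained in no extremal class of VC dimension at most $d$. Hence $\cH^\star$ lies in no maximum or extremal class of finite VC dimension, even on a larger domain.
\item[(b)] It has no convex surrogate of finite dimension.
\end{enumerate}
\end{corollary}

For a finite set $\cX_0$ and $\cE\subseteq\{\pm1\}^{\cX_0}$, let $Q(\cE)$ be the union of the faces of $[-1,1]^{\cX_0}$ all of whose vertices lie in $\cE$. Its dimension is at most $\VC(\cE)$. We use these known facts about a nonempty extremal class $\cE$ \citep{law83,bcdk06,ccmw22}: its restriction to any subdomain is extremal; the subclass $\cE_S$ consistent with a sample $S$ is extremal; and $Q(\cE)$ is contractible.

\begin{proof}
(a) Take a finite $(2d+1)$-sphere $(\cD_u)$, supported on $\cX_0$. Suppose that $\cE\supseteq\cH^\star|_{\cX_0}$ is extremal and has $\VC(\cE)\le d$. By restricting, we may assume that its domain is $\cX_0$.

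Let $R$ be the complex of $\cH^\star$-realizable samples on $\cX_0$. A simplex of its barycentric subdivision is a chain $S_0\subset\dots\subset S_r$ of nonempty samples. Assign to it the contractible set $Q(\cE_{S_0})$. Each face of the simplex is assigned a subset of this set. Extending one skeleton at a time, we obtain a continuous $\varphi\colon R\to Q(\cE)$ that maps each simplex into its assigned set.

Let $S(\cD)$ be the set of examples of largest mass under $\cD$. This is the first member of the chain whose open simplex contains $\cD$, so $\varphi(\cD)\in Q(\cE_{S(\cD)})$. If $(x,y)\in S(\cD_u)$, then $(x,-y)\in S(\cD_{-u})$. Thus $\varphi(\cD_u)$ and $\varphi(\cD_{-u})$ differ in coordinate $x$. Since $Q(\cE)$ embeds in $\R^{2d+1}$, this contradicts the Borsuk--Ulam theorem.

(b) Suppose there is a surrogate of dimension $k$, and take a finite $k$-sphere $(\cD_u)$. Let
\[
\Theta_u=\{\theta\in\Theta:L_{\cD_u}(\theta)<\inf L_{\cD_u}+\alpha\},
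\]
which is nonempty and convex. If $\theta\in\Theta_u$, then $\theta\in\Theta_v$ for all $v$ near $u$. Indeed, $L_{\cD_v}(\theta)$ is continuous in $v$. Also, for each $\beta\in(0,1)$ and all $v$ close enough to $u$, we have $\cD_v\ge(1-\beta)\cD_u$ pointwise, and hence $\inf L_{\cD_v}\ge(1-\beta)\inf L_{\cD_u}$.

A partition of unity therefore gives a continuous map $u\mapsto\theta(u)\in\Theta_u$. By Borsuk--Ulam, $\theta(u)=\theta(-u)$ for some $u$. The classifier $f_{\theta(u)}$ then has error less than $1/2$ under both $\cD_u$ and $-\cD_u$. This is impossible, since the two errors sum to $1$.
\end{proof}

\begin{remark}
The class of all intersections of the sets $\dn y$ also has VC dimension at most $2$, because shattering three points would again produce a crown. So part (a) applies to an intersection-closed class. It is therefore incompatible with the embedding of intersection-closed classes of VC dimension $d$ into extremal classes of VC dimension at most $11d$ reported by \citet{rr22}. We have not located the discrepancy in their argument. Their compression bound for these classes is unaffected, since the closure algorithm already gives a scheme of size $d$.
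\end{remark}

A class $\cG\subseteq\{\pm1\}^{\Sp^n}$ \textbf{disambiguates halfspaces with margin $\gamma$} if, for every $w\in\Sp^n$, some $g\in\cG$ satisfies $g(x)=\mathrm{sign}\langle w,x\rangle$ whenever $|\langle w,x\rangle|\ge\gamma$. Following \citet{cmw25a}, we can turn spheres into disambiguations.

\begin{corollary}\label{cor:caps}
For every $n$ there is a $\gamma<1$ such that halfspaces on $\Sp^n$ with margin $\gamma$ have a disambiguation of VC dimension at most $2$.
\end{corollary}

\begin{proof}
Take a finite $n$-sphere in $\cH^\star$ that uses $N$ examples in total. For each $x\in\Sp^n$, choose an example $(\xi(x),s(x))$ of mass at least $1/N$ under $\cD_x$. By uniform continuity, there is a $\gamma\in(0,1)$ such that this example lies in the support of $\cD_w$ whenever $\langle w,x\rangle\ge\gamma$.

Let $\cG$ consist of the functions $g_h(x)=s(x)h(\xi(x))$ for $h\in\cH^\star$. If $\cG$ shatters a set, then $\xi$ is injective on that set and $\cH^\star$ shatters its image. So $\VC(\cG)\le2$.

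Given $w$, choose $h$ consistent with $\cD_w$. If $\langle w,x\rangle\ge\gamma$, then $g_h(x)=+1$. If $\langle w,x\rangle\le-\gamma$, then $(\xi(x),s(x))$ lies in the support of $\cD_{-w}=-\cD_w$, so $g_h(x)=-1$.
\end{proof}

\section{Limitations of Aggregating over Auxiliary Classes}\label{sec:margin}

Corollary~\ref{cor:caps} shows that the topology of the sphere alone cannot rule out disambiguations of small VC dimension. We now rule them out when the margin is fixed and the dimension grows. We treat two problems together. In each, there are $q$ labels, and an example $(x,y)$ has a unit feature vector $\Psi(x,y)\in\R^M$.
\begin{itemize}
\item \textbf{Halfspaces.} Here $q=2$. An instance $x$ is a unit vector, $y\in\{\pm1\}$, and $\Psi(x,y)=yx$.
\item \textbf{Selection among $q\ge2$ candidates.} An instance is an orthonormal tuple $x=(x_1,\dots,x_q)$, $y\in[q]$, and $\Psi(x,y)=x_y$.
\end{itemize}
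A finitely supported distribution has \textbf{margin $\gamma$} if there is a unit vector $w$ with $\langle w,\Psi(x,y)\rangle\ge\gamma$ throughout its support.

\begin{theorem}\label{thm:margin}
Fix either problem, and let $\gamma\in(0,1)$, $\eta>0$ and $d\in\N$. There is an $M$ with the following property. For every class $\cG$ of Graph dimension at most $d$ on the instances in $\R^M$, with any label set, there is a distribution with margin $\gamma$ under which every $g\in\cG$ has accuracy less than $1/q+\eta$.
\end{theorem}

\begin{proof}
\emph{Parameters.} A set system of VC dimension at most $d$ has dual VC dimension less than $2^{d+1}$ \citep{ass83}. By uniform convergence \citep{vc71}, there is then a $T=T(d,\eta)$ with the following property. For every finitely supported distribution $\mu$ on a class of Graph dimension at most $d$, there are members $g_1,\dots,g_T$ of the class such that, for all $(x,y)$,
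\begin{equation}\label{eq:sparse}
\frac{|\{t:g_t(x)=y\}|}{T}\ \ge\ \Pr_{g\sim\mu}[g(x)=y]-\frac\eta2 .
\end{equation}
Choose $s$ with $2^s>(s+1)^{dT}$. For halfspaces, choose $m$ so that $\gamma':=1-1/m>\gamma$, and put $m'=m$. For selection, put $m=1$, $m'=q$ and $\gamma'=1$. Choose $n$ with $\gamma'(1-s/n)\ge\gamma$. We will take $M$ large in terms of $n,m,m'$ and $q$.

\emph{Sparse targets and instances.} Throughout, $A\subseteq[M]$ has size $nm$ and is split into blocks $A_1<\dots<A_n$ of size $m$. Likewise, $B\subseteq[M]$ has size $nm'$ and is split into blocks $B_1<\dots<B_n$ of size $m'$. Let $A_j(i)$ be the $i$th smallest element of $A_j$, and similarly for $B_j$. With $e_1,\dots,e_M$ the standard basis, define for halfspaces
\[
w_A=\frac1{\sqrt{nm}}\sum_{j,i}(-1)^ie_{A_j(i)},\qquad x_B=\frac1{\sqrt{nm}}\sum_{j,i}(-1)^ie_{B_j(i)},
\]
and for selection
\[
w_A=\frac1{\sqrt n}\sum_je_{A_j(1)},\qquad (x_B)_y=\frac1{\sqrt n}\sum_je_{B_j(y)} .
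\]

Call $(A,B)$ \emph{arranged} if $A_1\cup B_1<\dots<A_n\cup B_n$. In an arranged pair, call block $j$ \emph{idle} if $A_j<B_j$. Call it \emph{$y$-aligned} in the following cases:
\begin{itemize}
\item for halfspaces and $y=+1$, if $A_j=B_j$;
\item for halfspaces and $y=-1$, if $B_j(i)=A_j(i+1)$ for all $i<m$;
\item for selection, if $A_j(1)=B_j(y)$.
\end{itemize}
Each of these conditions determines the relative order of all elements of $A_j$ and $B_j$. An idle block contributes $0$ to $\langle w_A,\Psi(x_B,y)\rangle$, and a $y$-aligned block contributes at least $\gamma'/n$. So if at most $s$ blocks are idle and all others are $y$-aligned, then
\begin{equation}\label{eq:margin}
\langle w_A,\Psi(x_B,y)\rangle\ge\gamma .
\end{equation}

\emph{From weak predictions to lists.} Suppose that the conclusion fails for $\cG$. Fix $A$, and consider the finite set of examples $(x_B,y)$ that satisfy \eqref{eq:margin}. Under every distribution on this set, some member of $\cG$ has accuracy at least $1/q+\eta$. By the minimax theorem, some finitely supported distribution on $\cG$ is correct on each of these examples with probability at least $1/q+\eta$. Let $g^A_1,\dots,g^A_T$ be given by \eqref{eq:sparse}, and let
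\[
L(A,B)=\bigl\{y:\ |\{t:g^A_t(x_B)=y\}|>T/q\bigr\},
\]
where $y$ ranges over the $q$ labels of the problem. This list never contains all $q$ labels. It contains $y$ whenever \eqref{eq:margin} holds.

\emph{Making the lists depend only on order.} The \emph{type} of $(A,B)$ records, for each element of $A\cup B$ in increasing order, whether it lies in $A$, in $B$, or in both. For each $r\le n(m+m')$, color each $r$-subset $U$ of $[M]$ by the table that maps the type of each pair with $A\cup B=U$ to $L(A,B)$. The number of colors does not depend on $M$ or $\cG$. By Ramsey's theorem, if $M$ is large enough, there is a set $\Omega\subseteq[M]$ of size $3n(m+m')$ that is homogeneous for all these colorings. For $A,B\subseteq\Omega$, the list $L(A,B)$ then depends only on the type of $(A,B)$.

Choose a label $y$ that is missing from the list of the arranged type with all blocks idle. Call $J\subseteq[n]$ \emph{good} if $y$ is in the list of the arranged type whose blocks in $J$ are idle and whose other blocks are $y$-aligned. The set $[n]$ is not good, while every set of size at most $s$ is good by \eqref{eq:margin}. Let $J$ be an inclusion-minimal set that is not good. Then $|J|>s$, and $J\setminus\{i\}$ is good for each $i\in J$.

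\emph{Shattering.} Divide $\Omega$ into $n$ consecutive segments, and divide each segment into a left, a middle and a right part of size $m+m'$. In segment $j$, fix an $m$-set $A_j^\circ$ in the left part, a $y$-aligned pair $(A_j^*,B_j^*)$ in the middle part, and an $m'$-set $B_j^\circ$ in the right part. Of the four ways to pair $A_j^\circ$ or $A_j^*$ with $B_j^\circ$ or $B_j^*$, all are idle except $(A_j^*,B_j^*)$.

For $I\subseteq J$, let $A^I$ use $A_j^\circ$ for $j\in J\setminus I$ and $A_j^*$ for all other $j$. For $i\in J$, let $B^i$ use $B_j^\circ$ for $j\in J\setminus\{i\}$ and $B_j^*$ for all other $j$. The set of idle blocks of $(A^I,B^i)$ is $J\setminus\{i\}$ if $i\in I$, and is $J$ otherwise. The remaining blocks are $y$-aligned. Hence
\[
y\in L(A^I,B^i)\quad\Longleftrightarrow\quad i\in I .
\]

Fix any $s$ indices $i\in J$. As $I$ varies, the left side takes all $2^s$ patterns on these indices. But its pattern is determined by the traces of the graphs of $T$ members of $\cG$ on the $s$ examples $(x_{B^i},y)$. By the Sauer--Shelah lemma there are at most $(s+1)^{dT}<2^s$ possibilities. This is a contradiction.
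\end{proof}

A disambiguation contains a classifier of accuracy $1$ for every distribution with margin $\gamma$. We thus obtain a negative answer to the question of \citet{ahhm21}.

\begin{corollary}\label{cor:halfspaces}
For every fixed $\gamma\in(0,1)$, the least VC dimension of a disambiguation of halfspaces on $\Sp^n$ with margin $\gamma$ tends to infinity with $n$.
\end{corollary}

Majorities of $p$ members of a class of VC dimension $d$ form a class whose VC dimension is bounded in terms of $p$ and $d$. So Theorem~\ref{thm:margin} also shows that, in high dimension, no such vote learns large-margin halfspaces even weakly, from any amount of data. With many labels, we can exclude arbitrary aggregation rules as well.

\begin{corollary}\label{cor:multiclass}
There is a multiclass class $\cH$ of DS dimension $1$ with the following property. For every class $\cG$ of finite Graph dimension on the same domain, every $p\in\N$ and every $\eps>0$, there is an $\cH$-realizable distribution under which every $f$ with $\prop_\cG(f)\le p$ has error at least $1-\eps$. In particular, every PAC learner for $\cH$ has infinite properness number with respect to $\cG$.
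\end{corollary}

\begin{proof}
Let the instances be all finite orthonormal tuples in $\ell_2$, and let $\gamma=0.95$. For a unit vector $w$, put $h_w(x)=y$ if $\langle w,x_y\rangle\ge\gamma$. There is at most one such $y$. If there is none, let $h_w(x)$ be a private label that only $h_w$ uses. Let $\cH$ be the class of all $h_w$.

A single point can clearly be DS shattered. Suppose that $F\subseteq\cH$ DS shatters two points $x,x'$. No member of $F$ takes a private label at either point, since no other hypothesis could agree with it there. So some $h_w,h_{w'}\in F$ choose the same candidate in $x$ and different candidates $x'_a,x'_b$ in $x'$. A chosen candidate is within distance $\rho=\sqrt{2-2\gamma}$ of the vector that chooses it. Hence $\|w-w'\|\le2\rho$ and $\|x'_a-x'_b\|\le4\rho<\sqrt2$, which contradicts orthonormality. The DS dimension is therefore $1$.

Given $\cG$, $p$ and $\eps$, choose $q\ge\max\{2,2p/\eps\}$ and $\eta=1/q$. Apply Theorem~\ref{thm:margin} to the restriction of $\cG$ to orthonormal $q$-tuples in $\R^M\subseteq\ell_2$. The resulting distribution is realizable by $\cH$, and each $g\in\cG$ has accuracy less than $2/q$ under it. If $\prop_\cG(f)\le p$, then $f$ is correct only where one of $p$ fixed members of $\cG$ is correct. Its accuracy is thus at most $2p/q\le\eps$.
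\end{proof}

\begin{remark}
The hard distributions in this proof are learned perfectly from one example. Given $(x,y)$, predict on $x'$ the candidate nearest to $x_y$. The correct candidate is within distance $2\rho$ of $x_y$, while every other candidate is at distance at least $\sqrt2-2\rho>2\rho$.
\end{remark}

\section{Conclusion}

We have shown that majorities of ERMs and geometric methods are incomparable. A class of VC dimension $2$ can be beyond every convex surrogate and every extremal class of finite dimension. Conversely, a problem that is learned from one example by a nearest-neighbor rule can be beyond every bounded aggregation over a class of finite Graph dimension.

Both proofs use very large domains, because one iterates an exponential construction and the other applies Ramsey's theorem to hypergraphs. We do not know the true rate of growth in Corollary~\ref{cor:halfspaces}. Our results also leave open whether every class of finite VC dimension lies in one that has both finite VC dimension and finite dual Helly number. By \citet{bhmz20}, such an enlargement would allow a single proper learner to replace the majority vote, with the optimal dependence on $\eps$.

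\begin{thebibliography}{99}\small
\bibitem[Aden-Ali et~al.(2024)]{ahlz24} I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, N.~Zhivotovskiy. Majority-of-three: The simplest optimal learner? \emph{COLT}, 2024.
\bibitem[Alon et~al.(2021)]{ahhm21} N.~Alon, S.~Hanneke, R.~Holzman, S.~Moran. A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.
\bibitem[Asilis et~al.(2025)]{ahv25} J.~Asilis, M.~M. H{\o}gsgaard, G.~Velegkas. Understanding aggregations of proper learners in multiclass classification. \emph{ALT}, 2025.
\bibitem[Assouad(1983)]{ass83} P.~Assouad. Densit\'e et dimension. \emph{Ann. Inst. Fourier}, 1983.
\bibitem[Bandelt et~al.(2006)]{bcdk06} H.-J. Bandelt, V.~Chepoi, A.~Dress, J.~Koolen. Combinatorics of lopsided sets. \emph{European J. Combin.}, 2006.
\bibitem[Ben-David and Litman(1998)]{bl98} S.~Ben-David, A.~Litman. Combinatorial variability of Vapnik--Chervonenkis classes with applications to sample compression schemes. \emph{Discrete Appl. Math.}, 1998.
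\bibitem[Blondal et~al.(2025)]{bhhlt25} A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, S.~Tretiak. Borsuk--Ulam and replicable learning of large-margin halfspaces. Preprint, 2025.
\bibitem[Bousquet et~al.(2020)]{bhmz20} O.~Bousquet, S.~Hanneke, S.~Moran, N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.
\bibitem[Brukhim et~al.(2022)]{bcdmy22} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, A.~Yehudayoff. A characterization of multiclass learnability. \emph{FOCS}, 2022.
\bibitem[Cai et~al.(2026)]{cai26} Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, S.~Moran, G.~Velegkas, D.~Wang, M.~K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
\bibitem[Chalopin et~al.(2022)]{ccmw22} J.~Chalopin, V.~Chepoi, S.~Moran, M.~K. Warmuth. Unlabeled sample compression schemes and corner peelings for ample and maximum classes. \emph{J. Comput. Syst. Sci.}, 2022.
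\bibitem[Chase et~al.(2024)]{cchmy24} Z.~Chase, B.~Chornomaz, S.~Hanneke, S.~Moran, A.~Yehudayoff. Dual VC dimension obstructs sample compression by embeddings. \emph{COLT}, 2024.
\bibitem[Chornomaz et~al.(2025a)]{cmw25a} B.~Chornomaz, S.~Moran, T.~Waknine. Spherical dimension. \emph{COLT}, 2025.
\bibitem[Chornomaz et~al.(2025b)]{cmw25b} B.~Chornomaz, S.~Moran, T.~Waknine. On reductions and representations of learning problems in Euclidean spaces. \emph{STOC}, 2025.
\bibitem[Daniely and Shalev-Shwartz(2014)]{ds14} A.~Daniely, S.~Shalev-Shwartz. Optimal learners for multiclass problems. \emph{COLT}, 2014.
\bibitem[Danzer(1984)]{dan84} L.~Danzer. Regular incidence-complexes and dimensionally unbounded sequences of such, I. \emph{Ann. Discrete Math.}, 1984.
\bibitem[Fang et~al.(2024)]{fhhh24} Y.~Fang, L.~Hambardzumyan, N.~Harms, P.~Hatami. No complete problem for constant-cost randomized communication. \emph{STOC}, 2024.
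\bibitem[Floyd and Warmuth(1995)]{fw95} S.~Floyd, M.~K. Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning}, 1995.
\bibitem[Hanneke(2016)]{han16} S.~Hanneke. The optimal sample complexity of PAC learning. \emph{JMLR}, 2016.
\bibitem[Hatcher(2002)]{hat02} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.
\bibitem[Januszkiewicz and \'Swi\c{a}tkowski(2003)]{js03} T.~Januszkiewicz, J.~\'Swi\c{a}tkowski. Hyperbolic Coxeter groups of large dimension. \emph{Comment. Math. Helv.}, 2003.
\bibitem[Larsen(2023)]{lar23} K.~G. Larsen. Bagging is an optimal PAC learner. \emph{COLT}, 2023.
\bibitem[Lawrence(1983)]{law83} J.~Lawrence. Lopsided sets and orthant-intersection by convex sets. \emph{Pacific J. Math.}, 1983.
\bibitem[Matou\v{s}ek(2003)]{mat03} J.~Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem[Moran and Warmuth(2016)]{mw16} S.~Moran, M.~K. Warmuth. Labeled compression schemes for extremal classes. \emph{ALT}, 2016.
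\bibitem[Moran and Yehudayoff(2016)]{my16} S.~Moran, A.~Yehudayoff. Sample compression schemes for VC classes. \emph{J. ACM}, 2016.
\bibitem[Pabbaraju(2026)]{pab26} C.~Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
\bibitem[Rawal and Zhivotovskiy(2026)]{rz26} D.~Rawal, N.~Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.
\bibitem[Rubinstein and Rubinstein(2022)]{rr22} J.~H. Rubinstein, B.~I.~P. Rubinstein. Unlabelled sample compression schemes for intersection-closed classes and extremal classes. \emph{NeurIPS}, 2022.
\bibitem[Vapnik and Chervonenkis(1971)]{vc71} V.~Vapnik, A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 1971.
\end{thebibliography}

\end{document}
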